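# A Contraction Proof of Equilibrium Existence for Conjectured Forward Contracting Under Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shanbhag, Infanger, and Glynn (2011) study a stochastic spot-forward Cournot game with affine prices, in which every firm must keep a conjectured affine forward price equal to the expected spot price. Their main theorem says that each simultaneous stochastic Nash equilibrium is a local equilibrium of this game, and that an equilibrium exists. We give a short proof. The spot price is a minimum of affine functions, each with slope between −1/2 and 0 in any one forward position. The price constraint is therefore a fixed-point equation for a contraction of the real line, and both assertions follow. A vector form of the same bound proves their networked result, under their assumption of a positive regularization parameter.

*Subject classifications:* Nash equilibrium; complementarity; forward markets; contraction mappings.

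## 1. Introduction

Electricity is commonly traded in two settlements. Firms first sign forward contracts and later, once demand and costs are known, compete in a spot market. A firm that anticipates the second settlement faces an optimization problem with complementarity constraints. Such problems are nonconvex, so the usual existence theorems for Nash games do not directly apply.

The strategic study of forward contracts goes back to Allaz (1992) and Allaz and Vila (1993). Su (2007) and Zhang et al. (2010) give existence results for particular spot-forward models. Shanbhag, Infanger, and Glynn (2011), henceforth SIG, introduce a *conjectured* game, in which the forward price is an affine function of the contracts and must equal the expected spot price. Their main result (Theorem 10) states that every simultaneous stochastic Nash equilibrium (SSNE) is a local Nash-Stackelberg equilibrium (NSE) of this game, and that an equilibrium exists. Their Proposition 21 is its counterpart for a regularized network model.

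SIG's proof has two separate parts. Existence comes from a null-space reduction, a positive definiteness estimate for a matrix coupling all scenarios, and a solvability theorem for linear complementarity problems (their Proposition 7). Optimality comes from showing that each firm has only one feasible point, through a case analysis of principal minors and the theory of **P**-mappings (their Lemmas 8 and 9). We know of no other proof. Kulkarni and Shanbhag (2014, 2015) later gave general existence theorems for multi-leader games, but these concern a shared-constraint modification or games with a quasi-potential.

We keep SIG's idea that each firm's feasible region is a single point, and we establish it with familiar tools from Cournot theory. The reduction of a Cournot game to one scalar equation appears in Szidarovszky and Yakowitz (1977). The description of the price as the least of several candidate prices appears in Harris et al. (2010) and Ledvina and Sircar (2012). Sherali et al. (1983) study the slope of the followers' aggregate reaction, and Zhang et al. (2010) study the dependence of spot output on forward contracts. What we add is the observation that one slope bound turns SIG's price constraint into a contraction.

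Our contributions are as follows:

1. We prove SIG's Theorem 10 in full, obtaining existence and optimality in a single step. The proof uses no matrices and no complementarity theory. Its only outside ingredient is the contraction principle on $\mathbb R$.

2. We prove their networked result, for every regularization parameter $\delta>0$, by the same argument in $\mathbb R^n$. Here we also use the textbook solvability theorem for the spot market of a single scenario.

Section 2 treats the two-node market and contains the whole proof of the main theorem. Section 3 treats networks, and §4 concludes. The *contraction principle* is the statement that a map of $\mathbb R^m$ into itself with Lipschitz constant less than one has exactly one fixed point.

## 2. The Two-Node Spot-Forward Market

There are $n$ firms and a finite set $\Omega$ of scenarios, each with positive probability. Firm $i$ takes a forward position $f_i\in\mathbb R$. In scenario $\omega$ it generates $g_i^\omega\ge0$ at unit cost $c_i^\omega$. The spot price and the conjectured forward price are

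$$p^\omega=a^\omega-\sum_j g_j^\omega,\qquad p^f=a^f-\sum_j f_j.$$

The data $a^f$, $a^\omega$, and $c_i^\omega$ are arbitrary real numbers. We write $f^{-i}=(f_j)_{j\ne i}$ and $x^+=\max\{x,0\}$. The notation $0\le x\perp y\ge0$ means $x\ge0$, $y\ge0$, and $x^Ty=0$.

### 2.1. The Spot-Market Equilibrium

In scenario $\omega$, firm $j$ chooses $g_j^\omega\ge0$ to maximize its spot profit $p^\omega(g_j^\omega-f_j)-c_j^\omega g_j^\omega$. This profit is concave in $g_j^\omega$, so spot-market equilibria are exactly the solutions of the first-order conditions

$$0\le g_j^\omega\ \perp\ g_j^\omega-(p^\omega+f_j-c_j^\omega)\ge0\qquad\text{for all } j,\omega. \tag{1}$$

**Lemma 1 (Spot Price).** *For every $f\in\mathbb R^n$, system (1) has exactly one solution $g$. Its price in scenario $\omega$ is*

$$P^\omega(f)=\min_{S\subseteq\{1,\dots,n\}}\ \frac{a^\omega+\sum_{j\in S}(c_j^\omega-f_j)}{1+|S|}. \tag{2}$$

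**Proof.** Fix $\omega$ and drop it from the notation. Condition (1) says that $g_j=(p+f_j-c_j)^+$ for each $j$. Since $p=a-\sum_j g_j$, its solutions correspond one-to-one to the roots $p$ of

$$a=p+\sum_j(p+f_j-c_j)^+=\max_S\Big\{(1+|S|)\,p+\sum_{j\in S}(f_j-c_j)\Big\}.$$

A maximum of finitely many strictly increasing affine functions equals $a$ at exactly one point, namely the smallest point at which one of them equals $a$. That point is (2). □

### 2.2. The Simultaneous and Conjectured Games

Both of SIG's games impose the *risk-neutrality constraint*

$$a^f-\sum_j f_j=\mathbb E\,p^\omega. \tag{3}$$

**Definition 2 (SSNE).** A pair $(g,f)$ is an SSNE if (3) holds and each firm's generation plan maximizes its expected spot profit, given $f$ and the plans of its rivals.

The maximization separates by scenario, so the SSNEs are exactly the solutions of (1) and (3).

**Definition 3 (Conjectured Forward-Market Game).** Given $f^{-i}$, firm $i$ solves

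$$\mathrm{For}_i(f^{-i}):\qquad \underset{g,\ f_i}{\text{maximize}}\ \ \mathbb E\big[(p^\omega-c_i^\omega)g_i^\omega\big]\quad\text{subject to (1) and (3)}.$$

A pair $(g,f)$ is a global (local) NSE if $(g,f_i)$ is a global (local) maximizer of $\mathrm{For}_i(f^{-i})$ for every $i$.

### 2.3. SSNEs and NSEs

The following theorem contains Theorem 10 of SIG.

**Theorem 4 (Existence of an NSE of the Conjectured Game).** *For every $i$ and every $f^{-i}\in\mathbb R^{n-1}$, the problem $\mathrm{For}_i(f^{-i})$ has exactly one feasible point. Consequently, an SSNE exists, and every SSNE is a global, and hence local, NSE of the conjectured game.*

**Proof.** Fix $i$ and $f^{-i}$. By Lemma 1, constraint (1) determines $g$ from $f_i$, and constraint (3) becomes

$$f_i=a^f-\sum_{j\ne i}f_j-\mathbb E\,P^\omega(f_i,f^{-i}). \tag{4}$$

In each affine function in (2), the coefficient of $f_i$ is $0$ if $i\notin S$, and is $-1/(1+|S|)\in[-\tfrac12,0)$ if $i\in S$. Minima and expectations preserve a common Lipschitz constant, so the right-hand side of (4) is $\tfrac12$-Lipschitz in $f_i$. By the contraction principle, (4) has exactly one solution. This proves the first assertion.

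The feasible point, together with $f^{-i}$, satisfies (1) and (3), so an SSNE exists. If $(g,f)$ is any SSNE, then for every $i$ the point $(g,f_i)$ is feasible for $\mathrm{For}_i(f^{-i})$. Being the only feasible point, it is a global maximizer. □

**Remark 5 (The Equilibrium Set).** Every NSE satisfies (1) and (3), so SSNEs, local NSEs, and global NSEs coincide. This is already implicit in SIG's singleton argument. Theorem 4 also lists all equilibria: the positions of any $n-1$ firms may be prescribed freely, and exactly one equilibrium has those positions.

**Remark 6 (The Original Existence Argument).** Our proof avoids a step that fails for some distributions. With $K$ scenarios of probabilities $\pi_1,\dots,\pi_K$, the proof of SIG's Proposition 7 asserts positive definiteness of the matrix $\hat M_1$ whose $(k,l)$ block is

$$\mathbf 1_{k=l}\,(I+ee^T)-\frac{\pi_l}{n}\,ee^T,$$

where $e\in\mathbb R^n$ is the vector of ones. For $x=(t_1e,\dots,t_Ke)$,

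$$x^T\hat M_1x=n(n+1)\sum_k t_k^2-n\Big(\sum_k t_k\Big)\Big(\sum_k\pi_kt_k\Big).$$

Take $n=2$, $K=101$, $(\pi_1,t_1)=(0.9,10)$, and $(\pi_k,t_k)=(0.001,1)$ for $k>1$. Then $x^T\hat M_1x=1200-2002<0$. The statement of their proposition is nevertheless true, by Theorem 4.

## 3. Networked Spot-Forward Markets

Now there are $n$ nodes with one firm at each. Firm $i$ has forward positions $f_i=(f_{ij})_j\in\mathbb R^n$ and sales $s_i^\omega=(s_{ij}^\omega)_j\in\mathbb R^n$, where $j$ indexes nodes. Stack these as $f,s^\omega\in\mathbb R^{n^2}$ and put $U=(I\ \cdots\ I)\in\mathbb R^{n\times n^2}$. The intercepts $a^\omega$ and $a^f$ lie in $\mathbb R^n$, and the vector of spot prices is $p^\omega=a^\omega-Us^\omega$. All norms are Euclidean.

### 3.1. The Spot-Market Equilibrium

Let $z^\omega=(s^\omega,\mu^\omega)$, where $\mu^\omega$ collects the multipliers of the generation, sales, and transmission limits. SIG's spot-market conditions (their (13), regularized by $\delta$ as in their §3.4) have the form

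$$0\le z^\omega\ \perp\ M^\omega z^\omega+\begin{pmatrix}q^\omega-f\\ b^\omega\end{pmatrix}\ge0\quad\text{for all }\omega,\qquad
M^\omega=\begin{pmatrix}R^\omega+U^TU&-A^T\\ A&0\end{pmatrix}+\delta I. \tag{5}$$

Here $As^\omega+b^\omega\ge0$ lists the limits, and $q^\omega$ is a fixed vector of linear costs minus price intercepts. The matrix $R^\omega$ is diagonal with entries $2+d_i^\omega$, where $d_i^\omega\ge0$ is a quadratic cost coefficient.

We allow arbitrary $A$, $b^\omega$, and $q^\omega$. Throughout this section we assume only that $R^\omega-I$ is positive semidefinite.

**Lemma 7 (Networked Spot Prices).** *Let $\delta>0$. For every $f$, system (5) has exactly one solution. Its price vectors $P^\omega(f)$ satisfy*

$$\|P^\omega(f)-P^\omega(f')\|\le\tfrac12\|f-f'\|.$$

**Proof.** Fix $\omega$ and drop it. For any $z=(s,\mu)$, the terms in $A$ cancel in $z^TMz$, so

$$z^TMz\ge\|s\|^2+\|Us\|^2+\delta\|z\|^2.$$

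Thus $M$ is positive definite. For any positive definite $M$, symmetric or not, and any vector $r$, the problem $0\le z\perp Mz+r\ge0$ has exactly one solution (Cottle et al. 1992, Theorem 3.1.6).

For the bound we use the standard monotonicity argument. Let $z,z'$ be the solutions for $f,f'$, and let $w,w'$ be the corresponding vectors to the right of $\perp$ in (5). Write $\Delta$ for differences. Complementarity gives $\Delta z^T\Delta w=-z^Tw'-z'^Tw\le0$, that is, $\Delta z^TM\Delta z\le\Delta s^T\Delta f$. Hence

$$\|\Delta s\|^2+\|U\Delta s\|^2\ \le\ \Delta s^T\Delta f\ \le\ \|\Delta s\|^2+\tfrac14\|\Delta f\|^2. \tag{6}$$

Cancel $\|\Delta s\|^2$ and note that $\Delta p=-U\Delta s$. □

### 3.2. Networked SSNEs and NSEs

**Definition 8 (Regularized Networked Games).** In the regularized conjectured game, firm $i$ takes $f^{-i}$ as given and maximizes its expected profit over $(z,f_i)$, subject to (5) and

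$$a_j^f-\sum_k f_{kj}-\delta f_{jj}=\mathbb E\,p_j^\omega,\qquad j=1,\dots,n. \tag{7}$$

NSEs are defined as in Definition 3. A regularized SSNE is a solution $(z,f)$ of (5) and

$$a^f-\sum_k f_k-\delta f_l=\mathbb E\,p^\omega,\qquad l=1,\dots,n. \tag{8}$$

The system (5), (8) is SIG's problem $\mathrm{CP}(\mathbf C,F+\delta\mathbf I)$. The formula for the profit will not be needed. The next theorem contains their Propositions 20 and 21.

**Theorem 9 (Existence of a Regularized Networked NSE).** *Let $\delta>0$. For every $i$ and every $f^{-i}$, firm $i$ has exactly one feasible point. There is exactly one regularized SSNE, and it is a global NSE of the regularized conjectured game.*

**Proof.** By Lemma 7, (5) determines $z$ from $f$. Fix $i$ and $f^{-i}$. Let $D$ be the diagonal matrix whose $i$th diagonal entry is $1+\delta$ and whose other diagonal entries are $1$. Then (7) reads

$$f_i=D^{-1}\big(v-\mathbb E\,P^\omega(f_i,f^{-i})\big),$$

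where $v$ does not depend on $f_i$. The right-hand side is $\tfrac12$-Lipschitz in $f_i$, so there is exactly one solution.

Subtracting the equations in (8) from one another shows that all the $f_l$ equal a common vector $\varphi$. System (8) then reads

$$\varphi=\frac{a^f-\mathbb E\,P^\omega(\varphi,\dots,\varphi)}{n+\delta}.$$

The right-hand side has Lipschitz constant at most $\sqrt n/(2(n+\delta))\le\tfrac12$, so there is exactly one regularized SSNE. It satisfies (7), whose $j$th equation is the $j$th component of (8) with $l=j$. It is therefore the only feasible point of each firm's problem, and so it is a global NSE. □

## 4. Contributions and Future Research

We summarize the two results.

1. In the two-node conjectured game, a unit change in one firm's position moves the forward price by one unit and the expected spot price by at most half a unit. Exactly one position equates the two prices, and SIG's main theorem follows.

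2. Inequality (6) gives the same factor of one half in the network model, and with it SIG's networked result for every $\delta>0$.

Neither proof uses the firms' forward-market objectives, because the risk-neutrality constraint leaves no feasible unilateral deviation. For the same reason, the argument says nothing about the game without the forward price conjecture. We also make no equilibrium claim for the network model at $\delta=0$. There, (6) still controls sales and nodal prices, but it does not control the multipliers, which enter profits through transmission prices. Treating either case would require an analysis of the objectives themselves.
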